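# Dimension-free and nearly optimal sample sizes for Monte-Carlo greedy algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to logarithmic factors, how many Monte-Carlo samples are needed to build a reduced basis for a bounded family of parameter-dependent random variables. Blel, Ehrlacher and Lelièvre proved that the Monte-Carlo greedy algorithm is a weak greedy algorithm with high probability. Their condition requires at least of order $(n/\sigma^2)^{\max(d,2)}$ samples at iteration $n$, where $\sigma$ is the current error and $d$ is the dimension of the random input. We halve the exponent of $1/\sigma$, which is optimal. Under a summability condition on the Kolmogorov widths, we also remove the dimension and all Lipschitz and moment assumptions. We then introduce a regularized algorithm with deterministic sample sizes. When the widths decay like $n^{-s}$ with $s>1/2$, it attains this rate with $n^{2s+1}$ samples in total, up to logarithms. Lower bounds show that no method has a better exponent, and that the summability condition is necessary for dimension-free guarantees.

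## 1 Introduction

The purpose of this article is to find the sampling cost of the reduced basis variance reduction method of Boyaval and Lelièvre [5].

The setting is as follows. One wants to compute $\mathbb E[f_\mu(Z)]$ for many parameters $\mu\in\mathcal P$, where $Z$ is a random vector of $\mathbb R^d$. The method of [5] uses as control variate a linear combination of a few snapshots $f_{\mu_1}(Z),\dots,f_{\mu_n}(Z)$. With exact variances, a greedy choice of the snapshots reproduces algebraic decay rates of the Kolmogorov widths of the family [3, 8]. In a computation, only empirical variances are available.

Blel, Ehrlacher and Lelièvre [4] analyzed the resulting algorithm for bounded Lipschitz functions and light-tailed $Z$. They rely on the Wasserstein concentration inequalities of [10], so their sample sizes have an exponent proportional to $d$. For an error of order $n^{-s}$, their condition asks for at least of order $n^{(2s+1)\max(d,2)}$ samples at iteration $n$.

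We improve this result in three ways.

- For the same algorithm, we obtain the same conclusion from far fewer samples (Theorem 3.1). Under a summability condition on the widths, the bound does not involve $d$.
- Like the bound of [4], Theorem 3.1 involves the uniform norm of the orthonormalized snapshots. We show that this can force a superpolynomial sample size, and we remove it by regularizing the algorithm (Theorem 3.2). For $s>1/2$, the error $n^{-s}$ then costs $n^{2s+1}$ samples over the whole run, up to logarithms.
- We prove matching lower bounds, valid for all selection methods (Theorem 4.2).

Let us describe some related works. The closest one after [4] is [2], where a bandit procedure yields a weak greedy algorithm on a finite training set. It takes as given a quasi-optimal projection on the reduced space and concentration inequalities for the residuals. Here the projection is itself estimated from the samples. Random training sets are studied in [6] and random sketching in [1]. Recent results on snapshot selection with exact norms can be found in [15, 18]. Our summability condition comes from sampling recovery [14, 9, 13], where the points are drawn from a density adapted to the function class. Our samples are unweighted and follow the law of $Z$, which is not assumed to be known.

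Section 2 recalls the framework. Section 3 contains the algorithms, the upper bounds and their proofs. Section 4 is devoted to lower bounds.

## 2 Motivation: control variates and greedy algorithms

### 2.1 Reduced basis control variates

Let $\nu$ be the law of $Z$, let $\|\cdot\|$ be the norm of $L^2_\nu$, and let $|\cdot|$ be the Euclidean norm. The functions $f_\mu:\mathbb R^d\to\mathbb R$ are continuous, and we set
$$g_\mu:=f_\mu-\mathbb E[f_\mu(Z)],\qquad \mathcal M:=\{g_\mu,\ \mu\in\mathcal P\},\qquad K_2:=\sup_{\mu}\|g_\mu\|.$$
Throughout, $\mathcal M$ is compact in $L^2_\nu$, and there is a constant $K$ such that $|g_\mu(x)|\le K$ for all $\mu$ and $x$.

For a sample $\overline Z=(Z_i)_{1\le i\le M}$, we write
$$\mathbb E_{\overline Z}(f):=\frac1M\sum_{i=1}^Mf(Z_i),\qquad \|f\|_{\overline Z}^2:=\mathbb E_{\overline Z}(f^2),\qquad {\rm Var}_{\overline Z}(f):=\|f\|^2_{\overline Z}-\mathbb E_{\overline Z}(f)^2 .$$

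Given $\mu_1,\dots,\mu_n$, let $V_n:={\rm Span}\{g_{\mu_1},\dots,g_{\mu_n}\}$, with $V_0=\{0\}$. The best control variate for $f_\mu(Z)$ built on these snapshots leaves the variance ${\rm dist}(g_\mu,V_n)^2$. The quality of the basis is therefore measured by
$$\widehat\sigma_n:=\max_{g\in\mathcal M}{\rm dist}(g,V_n).$$
Distances are taken in $L^2_\nu$, with the selected parameters held fixed.

### 2.2 Weak greedy algorithms

The Kolmogorov widths of $\mathcal M$ are
$$d_j:=\inf_{\dim W\le j}\ \sup_{g\in\mathcal M}{\rm dist}(g,W),\qquad j\ge0 .$$
A selection is *weak greedy* with parameter $\gamma\in(0,1)$ if, for every $n\geq 1$,
$${\rm dist}(g_{\mu_n},V_{n-1})\ge\gamma\,\widehat\sigma_{n-1}.\tag{1}$$
In this case $d_n=O(n^{-s})$ implies $\widehat\sigma_n=O(n^{-s})$, see [3, 8]. We denote by $\mathcal G_n$ the event (1). It holds trivially when $\widehat\sigma_{n-1}=0$, a case we disregard.

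## 3 Greedy algorithms with Monte-Carlo sampling

### 3.1 Presentation of the algorithms

A *fresh sample* consists of iid copies of $Z$, independent of all earlier draws. As in [4], the maxima below are assumed to be attained at measurably chosen points. This is automatic when $\mathcal P$ is finite, and none of our bounds depends on the cardinality of $\mathcal P$.

**MC-greedy algorithm** [4, 5]. At iteration $n\ge1$, draw a fresh sample $\overline Z^n$, whose size $M_n$ may depend on the past. Choose
$$\mu_n\in\mathop{\rm argmax}_{\mu\in\mathcal P}\ \min_{v\in V_{n-1}}{\rm Var}_{\overline Z^n}(g_\mu-v),\qquad g_{\mu_n}\notin V_{n-1}.$$

Let $\overline g_1,\overline g_2,\dots$ be the Gram–Schmidt orthonormalization of $g_{\mu_1},g_{\mu_2},\dots$, and set
$$\Lambda_n:=\sup_x\sum_{i=1}^n\overline g_i(x)^2,\qquad\Lambda_0:=0.$$
This quantity is known to govern the stability of least squares on $V_n$ [7].

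The second algorithm penalizes the coefficients and seldom renews its sample.

**Regularized MC-greedy algorithm.** The inputs are $n=2^J$ with $J\ge1$, a number $\tau>0$ and a sample size $M$. Start with no snapshot. For $k=n,n/2,\dots,2$, perform the following *stage*. Draw one fresh sample $\overline Z$ of size $M$. Then, $k$ times in a row, append to the current list $\mu_1,\dots,\mu_p$ a parameter
$$\mu_{p+1}\in\mathop{\rm argmax}_{\mu\in\mathcal P}\ \min_{\lambda\in\mathbb R^p}\Big\{{\rm Var}_{\overline Z}\Big(g_\mu-\sum_{i=1}^p\lambda_ig_{\mu_i}\Big)+\tau^2|\lambda|^2\Big\}.$$

Repetitions are allowed. The algorithm selects $2n-2$ parameters and uses $JM$ copies of $Z$. Neither algorithm needs the expectations $\mathbb E[f_\mu(Z)]$, since empirical variances ignore additive constants.

### 3.2 Main theoretical results

We need only one of the following two assumptions.

**Assumption (W).** $\sum_{j\ge1}d_j/\sqrt j<\infty$.

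**Assumption (L).** The functions $g_\mu$ have a common Lipschitz constant $K_{\mathcal L}$, and $\int e^{\beta|x|}\,d\nu<\infty$ for some $\beta>0$.

The hypotheses of the main theorem of [4] imply (L). Under (W), we define the effective dimension
$$D(\tau):=\min\Big\{m\ge1:\ \sum_{j>m}\frac{d_j}{\sqrt j}\le\tau\sqrt m\Big\}.$$
Let $\bar d:=\max(d,2)$. For $p\ge0$, $\tau\in(0,K]$ and $\epsilon\in(0,1]$, set
$$\Theta_W:=\frac{K^2\,(p+D(\tau))}{\epsilon^2\tau^2},\qquad \Theta_L:=C_\nu\big(y\ln^2(2y)\big)^{\bar d}\quad\text{with }y:=\frac{K+K_{\mathcal L}}{\epsilon\tau},$$
$$\Theta(p,\tau,\epsilon):=\min(\Theta_W,\Theta_L).$$
A term is taken to be $+\infty$ if the corresponding assumption fails. The constant $C_\nu$ is fixed in Lemma 3.7. It depends only on $d$, on $\beta$ and on an upper bound for the integral in (L). We take it large enough that $\Theta_L\ge3y^2$. Thus $\Theta\ge K^2/(\epsilon\tau)^2\ge1$ in all cases.

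In the next two theorems, $c_0\in(0,1)$ and $C_1$ are absolute constants.

**Theorem 3.1.** *Assume (W) or (L). Let $\gamma\in(0,1)$, $\epsilon:=c_0(1-\gamma^2)$ and $(\delta_n)_{n\ge1}\subset(0,1)$. Suppose that the sample sizes of the MC-greedy algorithm satisfy, almost surely and for all $n\ge 1$,*
$$M_n\ge\frac{C_1L_n}{\epsilon^2}\ln\frac{2L_n}{\delta_n},\qquad L_n:=\Theta(n-1,\widehat\sigma_{n-1},\epsilon)+\frac{K_2^2\,\Lambda_{n-1}}{\widehat\sigma_{n-1}^2}.\tag{2}$$
*Then $\mathbb P[\mathcal G_n\mid\overline Z^1,\dots,\overline Z^{n-1}]\ge1-\delta_n$ for all $n$. Consequently, the algorithm is weak greedy with parameter $\gamma$ with probability at least $\prod_n(1-\delta_n)$.*

**Theorem 3.2.** *Assume (W) or (L). Let $n=2^J\geq 2$, $\tau\in(0,K]$, $\delta\in(0,1)$ and $\epsilon:=c_0/J$. Suppose that*
$$M\ge\frac{C_1L}{\epsilon^2}\ln\frac{2JL}{\delta},\qquad L:=\Theta(2n,\tau,\epsilon)+\frac{2nK^2}{\tau^2}.\tag{3}$$
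*Then, with probability at least $1-\delta$, the regularized MC-greedy algorithm satisfies*
$$\widehat\sigma_{2n-2}^2\le\sup_{g\in\mathcal M}\min_\lambda\Big\{\Big\|g-\sum_{i=1}^{2n-2}\lambda_ig_{\mu_i}\Big\|^2+\tau^2|\lambda|^2\Big\}\le6\prod_{j=1}^n\big(\tau^2+d_{\lfloor j/2\rfloor}^2\big)^{1/n}.\tag{4}$$

The proofs are given in Sections 3.3 and 3.4. We first draw a consequence.

**Corollary 3.3.** *Let $K=1$ and $d_j\le(j+1)^{-s}$ for all $j$, with $s>1/2$. The dimension $d$ and the law $\nu$ are arbitrary. With $\tau=n^{-s}$ and a total of at most*
$$C_s\,n^{2s+1}(\ln n)^5\ln(n/\delta)$$
*samples, the regularized algorithm achieves $\widehat\sigma_{2n-2}\le4(2e)^sn^{-s}$ with probability at least $1-\delta$. This accuracy is reached with coefficients satisfying $|\lambda|\le4(2e)^s$.*

*Proof.* Since $\sum_{j>m}j^{-s-1/2}\le m^{1/2-s}/(s-1/2)$, we have $D(\tau)\le C_sn$. Hence $L\le C_sJ^2n^{2s+1}$, which gives the bound on $JM$. For $j\le n$ we have $\tau^2+d^2_{\lfloor j/2\rfloor}\le2(2/j)^{2s}$. As $n!\ge(n/e)^n$, the right-hand side of (4) is at most $12(2e/n)^{2s}$. ∎

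**Remark 3.4 (comparison with [4]).** Fix $\gamma$, $\nu$ and $\mathcal M$, write $\sigma=\widehat\sigma_{n-1}$, and omit constants and logarithms. Let $K^{n-1}_\infty$ and $K^{n-1}_{\mathcal L}$ be the suprema of the uniform norms and of the Lipschitz constants over $\mathcal M\cup\{\overline g_1,\dots,\overline g_{n-1}\}$. Then $\Lambda_{n-1}\le n(K_\infty^{n-1})^2$. The sample sizes compare as follows, where for $d=2$ we read the rate function of [4] as it is given in [10].

| Result | Number of samples |
|---|---|
| [4] | $\big(nK_\infty^{n-1}K_{\mathcal L}^{n-1}\sigma^{-2}\big)^{\bar d}$ at iteration $n$ |
| Theorem 3.1 under (L) | $\sigma^{-\bar d}+\Lambda_{n-1}\sigma^{-2}$ at iteration $n$ |
| Theorem 3.1 under (W) | $(n+D(\sigma)+\Lambda_{n-1})\,\sigma^{-2}$ at iteration $n$ |
| Theorem 3.2 under (L) | $\tau^{-\bar d}+n\tau^{-2}$ in total |
| Theorem 3.2 under (W) | $(n+D(\tau))\,\tau^{-2}$ in total |

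We have not optimized the logarithms, and we claim no improvement in the dependence on $1-\gamma$. Theorem 3.2 bounds the error directly and does not assert (1).

**Remark 3.5.** The proof of Theorem 3.1 does not use that $V_{n-1}$ is spanned by elements of $\mathcal M$. It can therefore be applied to the residuals $g-P_{V_{n-1}}g$, where $P_{V_{n-1}}$ is the orthogonal projection. They lead to the same selection, and their widths are at most $d_j$. If $K'$ is their uniform bound, then under (W) one may replace $L_n$ by
$$\epsilon^{-2}(K'/\sigma)^2\,(n+D(\sigma))+\Lambda_{n-1}.$$
The factor $\sigma^{-2}$ thus disappears when $K'$ is comparable to $\sigma$.

### 3.3 Proof of Theorem 3.1

From now on, $C$ denotes absolute constants. Both theorems rest on a comparison between exact and empirical variances, Proposition 3.8. Its only probabilistic ingredient is the following inequality [17, Theorem 3.1].

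Let $X_i$ be independent centered symmetric matrices with $\|X_i\|_{\rm op}\le U$. Set $\mathbf V=\sum_i\mathbb EX_i^2$ and $v=\|\mathbf V\|_{\rm op}$. If $t>0$ and $t^2\ge v+Ut/3$, then
$$\mathbb P\Big[\Big\|\sum_iX_i\Big\|_{\rm op}>t\Big]\le14\,\frac{{\rm tr}\,\mathbf V}{v}\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).\tag{5}$$

We use it in a form familiar from ridge regression, see for instance [11].

**Lemma 3.6.** *Let $\Psi:\mathbb R^d\to\mathbb R^q$ be measurable with $|\Psi|^2\le L$, where $L\ge1$. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$, and let $\overline Z$ be an iid sample of size $M\ge C\epsilon^{-2}L\ln(2L/\delta)$. With probability at least $1-\delta$, all functions $u=\theta\cdot\Psi$ and $u'=\theta'\cdot\Psi$ satisfy*
$$\Big|\mathbb E_{\overline Z}(uu')-\int uu'\,d\nu\Big|\le\epsilon\,(\|u\|^2+|\theta|^2)^{1/2}(\|u'\|^2+|\theta'|^2)^{1/2}.$$

*Proof.* Let $\Gamma=\int\Psi\Psi^Td\nu$ and $Y_i=(I+\Gamma)^{-1/2}\Psi(Z_i)$. Then $|Y_i|^2\le L$ and $\mathbb EY_iY_i^T\preceq I$. The claim amounts to
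$$\Big\|\sum_i(Y_iY_i^T-\mathbb EY_iY_i^T)\Big\|_{\rm op}\le\epsilon M.$$
Let $X_i$ be block diagonal, with blocks $Y_iY_i^T-\mathbb EY_iY_i^T$ and $\pm\sqrt L$, the signs being independent and uniform. The expected square of the first block is at most $L\,\mathbb EY_iY_i^T$. Hence $\|X_i\|_{\rm op}\le L$, $v=ML$ and ${\rm tr}\,\mathbf V\le ML(L+1)$. By (5) with $t=\epsilon M$, the failure probability is at most $14(L+1)e^{-3\epsilon^2M/(8L)}\le\delta$. ∎

Fix $\tau\in(0,K]$ and $\epsilon\in(0,1]$. Fix also a vector $a=(a_1,\dots,a_p)$ of continuous centered functions with $|a(x)|\le B$ for all $x$, and a number $L\ge\Theta(p,\tau,\epsilon)+B^2/\tau^2$. We consider all functions of the form
$$r=\sum_{l=1}^k\lambda_lh_l+c\cdot a,\qquad k\ge1,\quad h_l\in\mathcal M,\quad\lambda\in\mathbb R^k,\quad c\in\mathbb R^p.\tag{6}$$
The next lemma brings them within the scope of Lemma 3.6, up to remainders dominated by a single small function.

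**Lemma 3.7.** *Assume (W) or (L). There exist measurable maps $\Psi:\mathbb R^d\to\mathbb R^q$ and $b:\mathbb R^d\to[0,2K]$ with*
$$|\Psi|^2\le CL,\qquad\|b\|\le2\epsilon\tau .$$
*There also exist, for each $g\in\mathcal M$, a measurable function $b_g$ with $|b_g|\le b$ and a vector $\zeta_g$ of a fixed Hilbert space $\mathcal H$ with $\|\zeta_g\|_{\mathcal H}\le C\tau$. These objects are such that every function (6) can be written, at every point, as*
$$r=\theta\cdot\Psi+\sum_l\lambda_lb_{h_l},\qquad|\theta|\le C\Big(\|r\|+\tau|c|+\Big\|\sum_l\lambda_l\zeta_{h_l}\Big\|_{\mathcal H}\Big).\tag{7}$$

*Proof when $\Theta=\Theta_W$.* The first step follows the dyadic construction of [14, 9], with the weights of [13]. The second step replaces the change of sampling density used in those works.

*Step 1: expansion.* Let $m=D(\tau)$ and $N_j=2^{j+1}m$. For $j\ge0$, choose a space $U_j\subset L^2_\nu$ of dimension at most $N_j$ such that $\sup_{g\in\mathcal M}{\rm dist}(g,U_j)\le2d_{N_j}$. If this width vanishes, the span of $\mathcal M$ is such a space. Let $P_j$ be the orthogonal projection on $W_j=U_0+\dots+U_j$. For $j\ge1$ and $g\in\mathcal M$,
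$$\|(P_j-P_{j-1})g\|\le\|g-P_{j-1}g\|\le\alpha_j:=2d_{2^jm}.$$
Since the widths are nonincreasing,
$$\sum_{j\ge1}\alpha_j\sqrt{N_j}\le4\sqrt2\sum_{j\ge1}\ \sum_{2^{j-1}m<i\le2^jm}\frac{d_i}{\sqrt i}\le\Sigma:=6\tau\sqrt m .$$
In particular $\|g-P_0g\|\le\alpha_1\le3\tau$.

Let $\psi$ be a vector of Borel functions forming an orthonormal basis of $W_0+{\rm Span}\{a_i\}$. Let $\varphi_j$ be such a vector for $W_j\ominus W_{j-1}$; it has at most $N_j$ entries. These bases give a pointwise meaning to $P_jg$. Choose $j_*$ so large that
$$F:=\sum_{j>j_*}\alpha_j|\varphi_j|\quad\text{satisfies}\quad\|F\|\le\epsilon\tau .$$

By the Cauchy–Schwarz inequality, each $g\in\mathcal M$ satisfies $|g-P_{j_*}g|\le F$ almost everywhere. A single null set serves for all $g$. Indeed, $\mathcal M$ has a countable subset which is dense for locally uniform convergence. Such convergence implies convergence in $L^2_\nu$, by boundedness, and hence pointwise convergence of the projections $P_{j_*}g$. We enlarge this null set, denoted by $\mathcal N$, so that each $a_i$ equals its expansion in $\psi$ outside $\mathcal N$.

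Omitting the indices with $\alpha_j=0$, set
$$\varphi:=(\beta_j\varphi_j)_{1\le j\le j_*},\qquad\beta_j^2:=\frac{\alpha_j\Sigma}{\tau^2\sqrt{N_j}}.$$
Then $P_{j_*}g-P_0g=\xi_g\cdot\varphi$ for a vector $\xi_g$, and
$$|\xi_g|^2\le\sum_j\frac{\alpha_j^2}{\beta_j^2}\le\tau^2,\qquad\int|\varphi|^2d\nu\le\sum_j\beta_j^2N_j\le36m,\qquad\int|\psi|^2d\nu\le2m+p.$$

*Step 2: removal of the points where the expansion is large.* Let
$$E:=\mathcal N\cup\{F>K\}\cup\{|\psi|^2+|\varphi|^2>38\,\Theta_W\}.$$
Markov's inequality gives $\nu(E)\le2\epsilon^2\tau^2/K^2$. On $E$, we treat the bounded functions $h_l$ as remainders and keep only $c\cdot a$. Precisely, we set
$$\Psi:=(\psi\mathbf 1_{E^c},\ \varphi\mathbf 1_{E^c},\ \tau^{-1}a\mathbf 1_E),\qquad b:=F\mathbf 1_{E^c}+K\mathbf 1_E,$$
$$b_g:=(g-P_{j_*}g)\mathbf 1_{E^c}+g\mathbf 1_E,\qquad\zeta_g:=(g-P_0g,\ \xi_g).$$
Then $|\Psi|^2\le38L$, $|b_g|\le b\le K$, $\|b\|^2\le3\epsilon^2\tau^2$ and $\|\zeta_g\|_{\mathcal H}\le4\tau$.

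Write $\sum_l\lambda_lP_0h_l+c\cdot a=\theta_1\cdot\psi$ outside $\mathcal N$. The identity in (7) holds with $\theta=(\theta_1,\sum_l\lambda_l\xi_{h_l},\tau c)$. The bound on $|\theta|$ follows from
$$|\theta_1|=\Big\|r-\sum_l\lambda_l(h_l-P_0h_l)\Big\| .$$

*Proof when $\Theta=\Theta_L$.* We build a partition of $\mathbb R^d$ into cells of mass at least $1/\Theta$, by a selection of centers in the style of [16]. Let
$$\rho(x):=\min\{t\ge1/\Theta:\ \nu(\overline B(x,t))\ge1/\Theta\}.$$
This function is $1$-Lipschitz and tends to infinity at infinity. Successively, let $x_i$ minimize $\rho$ on the closed set $\{x:\ |x-x_j|\ge3\rho(x)\text{ for all }j<i\}$, as long as this set is nonempty.

The radii $\rho(x_i)$ are nondecreasing, so $|x_i-x_j|\ge3\max(\rho(x_i),\rho(x_j))$ for $i\ne j$. The balls $\overline B(x_i,\rho(x_i))$ are therefore disjoint, and the process stops after at most $\Theta$ steps. Let $(\Omega_i)$ be the Voronoi partition of the centers, with ties broken by index. Each cell contains its ball, so $\nu(\Omega_i)\ge1/\Theta$. Since the process has stopped, $|x-x_i|\le3\rho(x)$ on $\Omega_i$. We set
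$$b:=\min(2K,3K_{\mathcal L}\rho),\qquad b_g:=g-g(x_i)\ \text{ on }\Omega_i,\qquad\zeta_g:=b_g\in L^2_\nu ,$$
so that $|b_g|\le b$.

Let us bound $\|b\|$. Here $C'$ denotes constants depending only on $d$ and on the moment bound in (L). Choose $R=C'\ln\Theta\ge1$ with $\nu(|x|>R)\le1/\Theta$, and let $t_0:=R\,\Theta^{-1/\bar d}\ge1/\Theta$. For $t_0\le t\le1$, cover $\overline B(0,R)$ by at most $C'(R/t)^d$ sets of diameter at most $t$. Any of these sets which meets $\{\rho>t\}$ has mass less than $1/\Theta$. Hence
$$\nu(\rho>t)\le C'(R/t)^{\bar d}/\Theta\le C'(t_0/t)^2 .$$
Integrating against $2t\,dt$ gives $\int\min(1,\rho)^2d\nu\le C't_0^2\ln\Theta$. It follows that
$$\|b\|\le C'(K+K_{\mathcal L})\,\Theta^{-1/\bar d}(\ln\Theta)^{3/2}.$$
Since $\ln\Theta\le\ln C_\nu+3\bar d\ln(2y)$, this is at most $\epsilon\tau$ when $C_\nu$ is large enough.

Finally, let $\Pi$ be the operator of $\nu$-averaging on each cell. The function $u=r-\sum_l\lambda_lb_{h_l}$ is the sum of $c\cdot a$ and of a function which is constant on each cell. Thus $u=\Pi u+c\cdot(a-\Pi a)=\theta\cdot\Psi$, where
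$$\Psi:=\Big(\big(\nu(\Omega_i)^{-1/2}\mathbf 1_{\Omega_i}\big)_i,\ \tau^{-1}(a-\Pi a)\Big),\qquad|\theta|^2=\|\Pi u\|^2+\tau^2|c|^2 .$$
We have $|\Psi|^2\le\Theta+4B^2/\tau^2$ and $\|\Pi u\|\le\|r\|+\|\sum_l\lambda_l\zeta_{h_l}\|$, which proves (7). ∎

**Proposition 3.8.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Assume (W) or (L), and let $\overline Z$ be an iid sample of size $M\ge C_1\epsilon^{-2}L\ln(2L/\delta)$. Then, on an event of probability at least $1-\delta$, for all $k$ and all $h_1,\dots,h_k\in\mathcal M$, there is a nonnegative quadratic form $S$ on $\mathbb R^k$ with ${\rm tr}\,S\le k$ such that the functions (6) satisfy*
$$\big|{\rm Var}_{\overline Z}(r)-\|r\|^2\big|\le C_0\,\epsilon\,\big(\|r\|^2+\tau^2|c|^2+\tau^2S(\lambda)\big)\qquad\text{for all }\lambda,c.\tag{8}$$

The functions $h_l$ may thus depend on the sample, whereas $a$ may not.

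*Proof.* Apply Lemma 3.6 to the map $(\Psi,1,b/(\epsilon\tau))$, whose squared norm is at most $CL$. We work on the resulting event. Taking $u=u'=b$ gives $\|b\|^2_{\overline Z}\le9\epsilon^2\tau^2$.

Given $h_1,\dots,h_k$, let $\tilde b=\sum_l\lambda_lb_{h_l}$. The quadratic form
$$\lambda\mapsto\tau^{-2}\Big\|\sum_l\lambda_l\zeta_{h_l}\Big\|_{\mathcal H}^2+(\epsilon\tau)^{-2}\big(\|\tilde b\|^2+\|\tilde b\|_{\overline Z}^2\big)$$
has diagonal entries bounded by an absolute constant. Let $S$ be this form divided by that constant, so that ${\rm tr}\,S\le k$.

Set $\Xi^2:=\|r\|^2+\tau^2|c|^2+\tau^2S(\lambda)$. By (7), we have $r=u+\tilde b$ with $u=\theta\cdot\Psi$ and
$$\|\tilde b\|+\|\tilde b\|_{\overline Z}\le C\epsilon\,\Xi,\qquad|\theta|+\|u\|\le C\,\Xi .$$
Lemma 3.6, used with $u'=u$ and then with $u'=1$, yields
$$\big|\|u\|_{\overline Z}^2-\|u\|^2\big|\le C\epsilon\,\Xi^2,\qquad\Big|\mathbb E_{\overline Z}(u)-\int u\,d\nu\Big|\le C\epsilon\,\Xi .$$
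By the Cauchy–Schwarz inequality, the same two bounds hold for $r=u+\tilde b$, with larger constants. Since $\int r\,d\nu=0$, this proves (8). ∎

We fix $c_0:=1/(300\,C_0)$.

*Proof of Theorem 3.1.* Condition on the first $n-1$ samples, and let $\sigma=\widehat\sigma_{n-1}$. Apply Proposition 3.8 with
$$\tau=\sigma,\qquad a=K_2(\overline g_1,\dots,\overline g_{n-1}),\qquad B^2=K_2^2\Lambda_{n-1},\qquad\delta=\delta_n .$$
Let $g\in\mathcal M$ and $v=c\cdot a\in V_{n-1}$. Since $\|v\|\le K_2+\|g-v\|$ and $\sigma\le K_2$,
$$\sigma^2|c|^2=\sigma^2\|v\|^2/K_2^2\le2\sigma^2+2\|g-v\|^2 .$$
So (8) with $k=1$ gives, simultaneously for all $g$ and $v$,
$$\big|{\rm Var}_{\overline Z^n}(g-v)-\|g-v\|^2\big|\le\eta\,(\|g-v\|^2+\sigma^2),\qquad\eta:=3C_0\epsilon\le\frac{1-\gamma^2}4 .$$
We minimize the resulting upper and lower bounds over $v$ and use ${\rm dist}(g,V_{n-1})\le\sigma$. This gives
$$\Big|\min_{v\in V_{n-1}}{\rm Var}_{\overline Z^n}(g-v)-{\rm dist}(g,V_{n-1})^2\Big|\le2\eta\sigma^2\qquad\text{for all }g\in\mathcal M .$$
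Any maximizer of the empirical criterion therefore satisfies
$${\rm dist}(g_{\mu_n},V_{n-1})^2\ge(1-4\eta)\sigma^2\ge\gamma^2\sigma^2 .$$
This proves the conditional bound. The events $\mathcal G_1,\dots,\mathcal G_{n-1}$ depend only on the first $n-1$ samples, so the last assertion follows by successive conditioning. ∎

### 3.4 Proof of Theorem 3.2

Within a stage, the new snapshots depend on the current sample. Inequality (8) then controls the error only on average over the directions $\lambda$, through ${\rm tr}\,S$. Such an average is enough to compare determinants. Halving the length of the stages will turn this into a bound for each single $g$.

For a finite list $A$ of elements of $\mathcal M$, with Gram matrix $G_A$, define
$$\Phi(A):=\ln\det(I+\tau^{-2}G_A),\qquad\Phi(T|A):=\Phi(A,T)-\Phi(A),\qquad\Delta_k(A):=\frac1k\sup_{T\in\mathcal M^k}\Phi(T|A).$$
Up to a factor $1/2$, $\Phi$ is the information gain of [20]. Determinants are also the main tool of [8].

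By the Schur complement formula, $\Phi(T|A)=\ln\det q$, where $q\succeq I$ is the quadratic form
$$q(\lambda):=\min_cQ(\lambda,c),\qquad Q(\lambda,c):=|\lambda|^2+|c|^2+\tau^{-2}\|\lambda\cdot T+c\cdot A\|^2 .$$
For a single function $g$, this reads
$$\tau^2e^{\Phi(g|A)}=\tau^2+\min_c\{\|g-c\cdot A\|^2+\tau^2|c|^2\}.\tag{9}$$
Thus $\Phi(g|A)$ can only decrease when $A$ is extended. By telescoping, $\Phi(T|A)\le\sum_{g\in T}\Phi(g|A)$.

The same facts hold for the quantities $\widehat\Phi$, $\widehat Q$, $\widehat q$ defined with the empirical covariance of the current sample. By (9), each step of the algorithm maximizes the increment of $\widehat\Phi$. Set $\eta:=C_0\epsilon=1/(300J)$.

**Lemma 3.9.** *Consider a stage of length $k$, which starts from the list $A$ and appends the list $T$. Conditionally on the earlier stages, with probability at least $1-\delta/J$,*
$$\Delta_{k/2}(A,T)\le\Delta_k(A)+24\eta .$$

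*Proof.* By (3), Proposition 3.8 applies with $a=A$, $B^2=2nK^2$ and failure probability $\delta/J$. We work on its event.

Let $T'\in\mathcal M^\ell$ be any list. By (8), the forms associated with $(T'|A)$ satisfy $|\widehat Q-Q|\le\eta(Q+S)$. Minimizing over $c$ gives
$$\widehat q\preceq(1+\eta)q+\eta S,\qquad q\preceq(1+2\eta)\widehat q+2\eta S .$$
For positive definite matrices of size $\ell$, one has $\ln\det X-\ln\det Y\le{\rm tr}(Y^{-1}X)-\ell$. Since $q,\widehat q\succeq I$ and ${\rm tr}\,S\le\ell$, we deduce that
$$|\widehat\Phi(T'|A)-\Phi(T'|A)|\le4\eta\ell .\tag{10}$$

Let $\widehat\Delta:=\sup_{g\in\mathcal M}\widehat\Phi(g|A,T)$. Each of the $k$ greedy increments is at least $\widehat\Delta$. Hence, by (10),
$$\widehat\Delta\le\tfrac1k\widehat\Phi(T|A)\le\Delta_k(A)+4\eta .$$
Now let $U\in\mathcal M^{k/2}$. Applying (10) to $(T,U)$ and to $T$, we obtain
$$\Phi(U|A,T)=\Phi(T,U|A)-\Phi(T|A)\le\widehat\Phi(U|A,T)+10\eta k\le\tfrac k2\widehat\Delta+10\eta k .$$
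It remains to divide by $k/2$. ∎

*Proof of Theorem 3.2.* With probability at least $1-\delta$, the conclusion of Lemma 3.9 holds at all $J$ stages. The final list $A_*$ then satisfies $\Delta_1(A_*)\le\Delta_n(\emptyset)+0.08$. By (9), the middle term of (4) is at most
$$e^{0.08}\sup_{T\in\mathcal M^n}\det(\tau^2I+G_T)^{1/n}.$$
Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $G_T$. The Eckart–Young theorem gives
$$\sum_{j>m}\ell_j=\min_{\dim W\le m}\sum_{g\in T}{\rm dist}(g,W)^2\le nd_m^2 .$$
Taking $m=\lfloor j/2\rfloor$, we get $\ell_j\le(2n/j)\,d^2_{\lfloor j/2\rfloor}$. Therefore
$$\det(\tau^2I+G_T)^{1/n}\le\frac{2n}{(n!)^{1/n}}\prod_{j=1}^n\big(\tau^2+d_{\lfloor j/2\rfloor}^2\big)^{1/n}.$$
The prefactor is at most $2e$, and $2e^{1.08}<6$. ∎

## 4 Optimality results

This section shows that the above sample sizes cannot be substantially reduced. We state the results first, and then prove them on three test cases.

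### 4.1 Quantities of interest and statements

An *$(n,N)$-rule* is any procedure, possibly randomized, which knows the family $(f_\mu)$, observes $N$ iid copies of $Z$, and returns $n$ parameters. It has no other access to $\nu$.

The first statement concerns the three terms which enter (2). Its examples are finite families.

**Proposition 4.1.** *Fix $\gamma\in(0,1)$.*

*(a) For every $k\ge1$, there are examples with $K=1$, $D(\widehat\sigma_0)\le k$ and arbitrarily small $\widehat\sigma_0$, each made of a family and finitely many laws, with the following property. If $N\le c_\gamma k\,\widehat\sigma_0^{-2}$, every $(1,N)$-rule violates $\mathcal G_1$ with probability at least $3/4$ under one of the laws.*

*(b) For every $d$, there are examples on $[0,1]^d$ with $K=K_{\mathcal L}=1$ and arbitrarily small $\widehat\sigma_0$ for which the same conclusion holds whenever $N\le c_{\gamma,d}\,\widehat\sigma_0^{-\bar d}$.*

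*(c) For every $q\ge1$ and all large $n$, there are a family and a law on $[0,1]$, with $K=K_{\mathcal L}=1$, such that the following holds. If $M_1,\dots,M_n$ are large enough and $M_{n+1}=\lceil(n/\widehat\sigma_n)^q\rceil$, the MC-greedy algorithm violates $\mathcal G_{n+1}$ with probability at least $3/4$.*

By (c), the term containing $\Lambda_{n-1}$ in (2) cannot be replaced by any polynomial in $n$ and $1/\widehat\sigma_{n-1}$. This is the reason for modifying the algorithm in Theorem 3.2.

The second statement concerns the error itself. Let $w=(w_j)_{j\ge0}$ be nonincreasing, with $w_0=1$ and $w_j\to0$. Define the minimax error
$$\mathcal E_w(n,N):=\sup_{d,\,(f_\mu)}\ \inf_{(n,N)\text{-rules}}\ \sup_\nu\ \mathbb E[\widehat\sigma_n].$$
The first supremum is over all dimensions and all finite families of continuous functions with values in $[0,1]$. The second is over the laws for which $d_j\le w_j$ for all $j$.

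**Theorem 4.2.** *Let $n,N\ge2$.*

*(i) If $w_j=(j+1)^{-s}$ with $s>1/2$, then*
$$c_s\Big(n^{-s}+N^{-\frac s{2s+1}}\Big)\le\mathcal E_w(n,N)\le C_s\Big(n^{-s}+\Big(\frac{\ln^6N}{N}\Big)^{\frac s{2s+1}}\Big).$$

*(ii) If $\sum_jw_j/\sqrt j<\infty$, then $\mathcal E_w(n,N)\to0$ as $n,N\to\infty$. Otherwise, $\mathcal E_w(n,N)\ge1/4$ for all $n$ and $N$.*

*Proof of the upper bounds.* We always have $\widehat\sigma_n\le1$. For (i), apply Corollary 3.3 with a power of two $n'$ in place of $n$, and with $\delta=(n')^{-s}$. This uses at most $C_s(n')^{2s+1}\ln^6n'$ samples. Take the largest $n'\ge2$ for which this number is at most $N$ and $2n'\le n$. If there is none, the bound $1$ suffices.

For (ii), fix $\tau=\delta\in(0,1)$. The number $D(\tau)$ is bounded in terms of $w$ and $\tau$ only. The right-hand side of (4) is at most $12\tau^2$ for a large power of two, which also depends only on $w$ and $\tau$. Hence $\mathcal E_w(n,N)\le5\tau$ for all large $n$ and $N$. ∎

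### 4.2 First test case: a hidden set of atoms

Let $k,n\ge1$, $\vartheta\in(0,1)$, $\omega\in(0,1/2]$ and $m=k+\lceil nk/\vartheta\rceil$. Let $x_0,\dots,x_m\in[0,1]^d$ have mutual distances at least $h$. We may take $h=1$ if $d=m$, and $h=(m+1)^{-1/d}$ in any dimension. For $I\subset\{1,\dots,m\}$ of cardinality $k$, set
$$f_I(x):=\max_{i\in I}\,(h-|x-x_i|)_+,\qquad\nu_I:=(1-\omega)\delta_{x_0}+\frac\omega k\sum_{i\in I}\delta_{x_i}.$$
These functions are $1$-Lipschitz. Under $\nu_I$, the variance of $f_{I'}$ is $h^2t(1-t)$, where $t=\omega\,\#(I\cap I')/k$. Hence $\widehat\sigma_0^2=h^2\omega(1-\omega)$. Moreover $d_j=0$ for $j\ge k$, so that $D\le k$.

**Lemma 4.3.** *Let $N\le\vartheta k/\omega$, and let $Y$ be the union of the sets returned by an $(n,N)$-rule. Then, for some $I$, the inequality $\#(I\cap Y)\le8\vartheta k$ holds with probability at least $3/4$ under $\nu_I$.*

*Proof.* Draw $I$ uniformly, and let $O\subset I$ be the set of observed nonzero indices. Then $\mathbb E\,\#O\le N\omega\le\vartheta k$. Given the sample, $I\setminus O$ is uniform among the subsets of $\{1,\dots,m\}\setminus O$ of size $k-\#O$. Since $\#Y\le nk$,
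$$\mathbb E\,\#(I\cap Y)\le\vartheta k+nk\,\frac k{m-k}\le2\vartheta k .$$
This bound also holds for some fixed $I$, and Markov's inequality concludes. ∎

*Proof of Proposition 4.1 (a) and (b).* Take $n=1$ and $\vartheta=\gamma^2/17$. On the event of Lemma 4.3, the selected function has variance at most $8\vartheta\omega h^2<\gamma^2\widehat\sigma_0^2$, so $\mathcal G_1$ fails. The lemma applies whenever $N\le\vartheta kh^2/(2\widehat\sigma_0^2)$.

Taking $h=1$ and $\omega$ small gives (a). For (b), take $h=(m+1)^{-1/d}$. The choice $\omega=1/2$ with $k\to\infty$ gives the exponent $d$. The choice $k=1$ with $\omega\to0$ gives the exponent $2$. ∎

*Proof of the lower bound in Theorem 4.2 (i).* Take
$$h=1,\qquad\vartheta=1/16,\qquad k=\lceil(8N)^{1/(2s+1)}\rceil,\qquad\omega=k^{-2s}/2 .$$
Then $N\le\vartheta k/\omega$. The laws $\nu_I$ are admissible, since $d_j\le k^{-s}\le w_j$ for $j<k$.

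On the event of Lemma 4.3, at least half of $I$ lies outside $Y$. Every $v\in V_n$ is constant on $\{x_0\}\cup\{x_i:\ i\in I\setminus Y\}$. Thus $g_I-v$ takes two values which differ by $1$, each on a set of mass at least $\omega/2$. It follows that $\widehat\sigma_n^2\ge\omega/4$, which gives the term $N^{-s/(2s+1)}$.

For the term $n^{-s}$, let $\nu$ be uniform on $\{0,1\}^{n+1}$. Take the $n+1$ functions equal on this set to $(n+1)^{-s}$ times a coordinate. After centering, they are orthogonal with norm $(n+1)^{-s}/2$. The law is admissible, and any $n$ snapshots omit one of these functions. ∎

### 4.3 Second test case: slowly decaying widths

*Proof of the lower bound in Theorem 4.2 (ii).* Assume that $\sum_jw_j/\sqrt j=\infty$, and let $t_l:=w_{2^{l+1}}-w_{2^{l+2}}$. Since $w_{2^{l+1}}=\sum_{i\ge l}t_i$, Cauchy condensation gives
$$\infty=\sum_l2^{l/2}w_{2^{l+1}}\le C\sum_l2^{l/2}t_l .$$
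Fix $l_0$ with $2^{l_0}\ge8nN$. We can then choose $l_1$ and numbers $(b_l)_{l_0\le l\le l_1}$ such that
$$0\le b_l\le\sqrt{2^l/N}\,t_l,\qquad\sum_lb_l=1 .$$

As in the designs of [19], we use graphs of polynomials over finite fields. A parameter is a list $\pi=(\pi_l)$, where $\pi_l$ is a polynomial of degree at most $N$ over $\mathbb F_{2^l}$. The state space consists of a point $*$ and of all lists $(x_l,y_l)_l$ with $x_l,y_l\in\mathbb F_{2^l}$. Set
$$f_\pi(*):=0,\qquad f_\pi\big((x_l,y_l)_l\big):=\sum_lb_l\,\mathbf 1_{\{y_l=\pi_l(x_l)\}}.$$
We identify this finite space with the canonical basis of some $\mathbb R^d$, and extend $f_\pi$ to a $1$-Lipschitz function with values in $[0,1]$. Under $\nu_\pi$, the point $*$ has mass $1/2$. Conditionally on its complement, the $x_l$ are independent and uniform, and $y_l=\pi_l(x_l)$.

*The laws are admissible.* Let $\chi$ be the indicator of the complement of $*$. Under $\nu_\pi$, the $l$-th term of $f_{\pi'}$ belongs to the space $H_l$ of products of $\chi$ with a function of $x_l$, which has dimension $2^l$. If $\pi'_l=\pi_l$, this term equals $b_l\chi$. Otherwise the two polynomials agree at no more than $N$ points, and the term vanishes outside a set of mass at most $N2^{-l}$.

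Let $2^i\le j<2^{i+1}$. The space $\mathbb R\chi+\sum_{l<i}H_l$ has dimension at most $j$. Since centering is a contraction,
$$d_j\le\sum_{l\ge i}b_l\sqrt{N2^{-l}}\le\sum_{l\ge i}t_l=w_{2^{i+1}}\le w_j .$$
We also have $d_0\le1=w_0$.

*Every rule fails.* Draw $\pi$ uniformly. Given the sample, $\pi_l$ is uniform among the polynomials which satisfy at most $N$ interpolation conditions, and there are at least $2^l$ of them. The probability that some selected $\pi'$ has $\pi'_l=\pi_l$ for some $l$ is therefore at most $n\sum_l2^{-l}\le1/4$.

Outside this event, all the selected functions vanish at $*$ and outside a set of mass at most $nN\sum_l2^{-l}\le1/4$. For every $v\in V_n$, the function $g_\pi-v$ then takes some value $t$ at $*$, and the value $t+1$ on a set of mass at least $1/4$. Hence
$$\widehat\sigma_n^2\ge\min_t\Big(\frac{t^2}2+\frac{(t+1)^2}4\Big)=\frac16 .$$
For some $\pi$, we conclude that $\mathbb E[\widehat\sigma_n]\ge3/(4\sqrt6)>1/4$. ∎

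### 4.4 Third test case: ill-conditioned snapshots

*Proof of Proposition 4.1 (c).* The construction starts from Kahan's matrix [12]. Choose $a,b\in(0,1)$ with $a^2+b^2=1$, and with $b$ so small that $a^{-q}<(1+b)^2$. Let $1\ge t_1>\dots>t_n>1/2$. In $\mathbb R^{n+2}$, with canonical basis $(e_i)$, define
$$u_j:=t_j\Big(a^{j-1}e_j-b\sum_{i<j}a^{i-1}e_i\Big),\qquad1\le j\le n .$$
For $i\le j$, the distance from $u_j$ to ${\rm Span}\{e_1,\dots,e_{i-1}\}$ is $t_ja^{i-1}$.

The vector $\tilde v=\sum_{i\le n}a^{1-i}(1+b)^{i-1}e_i$ satisfies $\tilde v\cdot u_j=t_j$. So the unit vector $v=\tilde v/|\tilde v|$ satisfies $|v\cdot u_j|\le\kappa:=(1+b)^{1-n}$. Set
$$u_{n+1}:=\frac{a^n}4(v+e_{n+1}),\qquad u_{n+2}:=\frac{\gamma a^n}8e_{n+2},\qquad z_0:=\frac{v-e_{n+1}}{\sqrt2}.$$
Then $|u_j|\le1$ and $|u_j\cdot z_0|\le\kappa$ for all $j\le n+2$.

Complete $z_0$ into an orthonormal basis $z_0,\dots,z_{n+1}$. Let $p_0=\kappa^2$ and $p_i=(1-\kappa^2)/(n+1)$ for $i\ge1$. Let $X$ take each of the values $\pm z_i/\sqrt{p_i}$ with probability $p_i/2$. It is centered with identity covariance, and $|u_j\cdot X|\le\sqrt{2(n+1)}$ for large $n$.

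Identify the $2n+4$ values of $X$ with equispaced points of $[0,1]$. Let $g_j$ be the piecewise linear interpolant of $n^{-2}u_j\cdot X$, extended by constants. For large $n$, these functions are bounded by $1$ and are $1$-Lipschitz.

The exact greedy algorithm selects $g_1,\dots,g_n$, each as a unique maximizer. By the law of large numbers, the MC-greedy algorithm does the same with probability at least $0.9$ when $M_1,\dots,M_n$ are large. In this case
$$\widehat\sigma_n=\frac{a^n}{4n^2},\qquad M_{n+1}=\lceil(4n^3a^{-n})^q\rceil .$$
The next sample misses the two atoms associated with $z_0$, and contains all the others, except with probability at most
$$M_{n+1}\kappa^2+(2n+2)\,e^{-M_{n+1}/(4n+4)} .$$
By the choice of $b$, this tends to $0$ as $n\to\infty$.

For such a sample, the empirical variance of $u\cdot X$ vanishes exactly when $u\in\mathbb Rz_0$. Now $u_{n+1}$ belongs to ${\rm Span}\{u_1,\dots,u_n,z_0\}$, whereas $u_{n+2}$ does not. The algorithm therefore selects $g_{n+2}$, whose distance to $V_n$ is only $\gamma\widehat\sigma_n/2$. ∎
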